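\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\title{The Maximal Number of Stability Regions of Matrix Segments and Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of connected components of the stable part of a segment or polytope of real $n\times n$ matrices is studied. For segments whose endpoints differ by a matrix of rank at most $r$, $1\le r\le n$, the maximum is found exactly. For Schur stability it is $rn/2+1$ if $r$ is even and $\lceil rn/2\rceil$ if $r$ is odd. For Hurwitz stability it is $\lfloor r(2n-r)/4\rfloor+1$. For polytopes generated by $k+1$ matrices whose differences have their ranges in a common $r$-dimensional subspace, the maximum is shown to lie between $(c\,nr/k)^k$ and $(30\,nr/k)^k$ for all $1\le k\le nr$, where $c>0$ is an absolute constant. As an application, for plants of order $n\ge 8mp$ with $m$ inputs and $p\ge m$ outputs, the maximal number of components of the set of unstructured stabilizing static output feedback gains lies between $(n/(64p))^{mp}$ and $(30n/p)^{mp}$.
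\end{abstract}

\noindent\textbf{Keywords:} Matrix segment $\cdot$ Matrix polytope $\cdot$ Schur stability $\cdot$ Hurwitz stability $\cdot$ Bialternate product $\cdot$ $D$-decomposition

\section{Introduction}\label{sec1}

A real $n\times n$ matrix $A$ is Schur stable if its spectral radius $\rho(A)$ is less than $1$. It is Hurwitz stable if its spectral abscissa $\alpha(A)$, the largest real part of an eigenvalue, is negative. For a family $A(x)$, $x\in X\subset\R^k$, the connected components of $\{x\in X: A(x)\text{ is stable}\}$ are called its \emph{stability regions}, or \emph{stability intervals} if $k=1$.

Whether a whole matrix segment is stable can be decided by eigenvalue tests based on Kronecker or bialternate products \cite{Bialas1985,Fu1988,Soh1990,Saydy1990}. In \cite{Yilmaz2024}, Y{\i}lmaz gives such a test for Schur stability in terms of the determinants of $I-A$, $I+A$ and $I-A\cdot A$ along the segment. It is also shown there that the test shrinks when the endpoints differ by a matrix of rank one, and that it extends to polytopes with vertices $B_0+bc_i^T$. The three determinants have up to $n(n+1)$ zeros. A zero need not mark a loss of stability: it may be nonreal, it may come from a pair of eigenvalues $\lambda,1/\lambda$ off the unit circle, or it may occur while another eigenvalue is unstable. This raises the question of how often stability can actually be lost and regained, and how the answer depends on the rank.

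Counting stability regions is a basic problem of $D$-decomposition theory (see the survey \cite{GPT2008}). Upper bounds for polynomial and matrix families, and examples with many regions for polynomial families with one or two parameters, can be found in \cite{Gryazina2004,GP2006,Vasilev2012}. For a segment with rank one difference, the sharp bound is $\lceil n/2\rceil$ intervals \cite{GP2006,Bu2019a}. For a general segment, counting the zeros of the determinants gives a bound of order $n^2$. To our knowledge, the exact maximum has not been determined beyond rank one.

The same question arises in the direct optimization of feedback gains, since a gradient flow cannot leave the region in which it starts \cite{Fatkhullin2020}. For gains restricted to a linear subspace, examples with $2^{n-1}$ regions in continuous time are given in \cite{Feng2020}, and examples with $2^{\lfloor n/2\rfloor}$ regions in discrete time are given in \cite{Bu2019b}.

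Let $1\le r\le n$. We consider the polytopes
\begin{equation}\label{polytope}
 \mathcal A=\mathrm{co}\{A_0,A_1,\dots,A_k\},\qquad A_i=A_0+UC_i,\quad U\in\R^{n\times r},\ C_i\in\R^{r\times n}\quad(i=1,\dots,k),
\end{equation}
parametrized by $A(x)=A_0+U\sum_i x_iC_i$ on the simplex $\{x\in\R^k: x_i\ge0,\ \sum_i x_i\le1\}$. For $r=1$ these are, up to transposition, the polytopes of \cite{Yilmaz2024}. For $r=n$ they are arbitrary. Denote by $N_S(n,r,k)$ and $N_H(n,r,k)$ the largest possible numbers of Schur and Hurwitz stability regions of \eqref{polytope}.

In Section \ref{sec2} we solve the problem for segments:
\begin{equation}\label{main}
 N_S(n,r,1)=\begin{cases} rn/2+1,& r\text{ even},\\ \lceil rn/2\rceil,& r\text{ odd},\end{cases}
 \qquad\quad
 N_H(n,r,1)=\left\lfloor \frac{r(2n-r)}{4}\right\rfloor+1 .
\end{equation}
Without a rank restriction the maxima are therefore $\lfloor n^2/2\rfloor+1$ and $\lfloor n^2/4\rfloor+1$. Thus discrete and continuous time, which agree for rank one, differ asymptotically by a factor of two for full rank.

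In Section \ref{sec3} we show that the $k$-th roots of $N_S(n,r,k)$ and $N_H(n,r,k)$ equal $nr/k$ up to absolute constant factors, for all $1\le k\le nr$. This is the whole range of possible dimensions of \eqref{polytope}. We also obtain the corresponding result for unstructured static output feedback, when the order of the plant is at least eight times the number of gain entries.

\section{Stability intervals of convex combinations of two matrices}\label{sec2}

Any compact piece of a line $A(t)=A+tB$, $t\in\R$, is a segment. Hence $N_S(n,r,1)$ and $N_H(n,r,1)$ are the largest numbers of stability intervals of such lines with $\rank B\le r$. We call a matrix \emph{strictly unstable} if $\rho>1$ in the Schur case, and if $\alpha>0$ in the Hurwitz case. The first lemma allows us to perturb a family without losing regions.

\begin{lemma}\label{persist}
Let a continuous family $A(x)$ have at least $N$ stability regions in a compact convex set $X$. Put $A'(x)=(1+\eta)A(x)$ in the Schur case and $A'(x)=A(x)+\eta I$ in the Hurwitz case. If $\eta>0$ is small, then every continuous family whose spectral radius (respectively, abscissa) is sufficiently close to that of $A'(x)$, uniformly on $X$, has at least $N$ stability regions in $X$.
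\end{lemma}
\begin{proof}
Let $W$ be the compact set on which $A(x)$ is not stable. Choose $N$ points in different components of $X\setminus W$. For small $\eta$, the family $A'$ is stable at these points and strictly unstable on $W$. Both properties pass to the nearby family.
\end{proof}

The bialternate product $A\cdot B$ is the matrix of the map $x\wedge y\mapsto\frac12(Ax\wedge By+Bx\wedge Ay)$ on $\bigwedge^2\R^n$. If $A$ has eigenvalues $\lambda_1,\dots,\lambda_n$, then $A\cdot A$ and $2A\cdot I$ have eigenvalues $\lambda_i\lambda_j$ and $\lambda_i+\lambda_j$ $(i<j)$, respectively \cite{Fuller1968}. Put $f(z,t)=\det[zI-A(t)]$ and
\[
\begin{array}{lll}
 u(t)=\det[I-A(t)]\det[I+A(t)],& w(t)=\det[I-A(t)\cdot A(t)]&\text{in the Schur case},\\[2pt]
 u(t)=\det[-2A(t)],& w(t)=\det[-2A(t)\cdot I]&\text{in the Hurwitz case},
\end{array}
\]
with $w=1$ if $n=1$. The polynomial $g=uw$ is positive when $A(t)$ is stable. It vanishes when $A(t)$ has an eigenvalue on the stability boundary, that is, on the unit circle or the imaginary axis.

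\begin{lemma}\label{count}
Let $A(t)$ have $N\ge1$ stability intervals. Let $\mu_+$ and $\mu_-$ be the numbers of eigenvalues of $A(t)$ outside the closed unit disk (respectively, the closed left half-plane) as $t\to+\infty$ and $t\to-\infty$. Then
\[
 2(N-1)+\lceil\mu_+/2\rceil+\lceil\mu_-/2\rceil\le\deg g .
\]
\end{lemma}
\begin{proof}
Put $f^*(z,t)=z^nf(1/z,t)$ in the Schur case and $f^*(z,t)=f(-z,t)$ in the Hurwitz case. If $C(t)$ is the companion matrix of $f(\cdot,t)$, then
\[
 \det f^*(C(t),t)=\prod_{i=1}^n f^*(\lambda_i,t)=u(t)w(t)^2 .
\]
Suppose that $A(t_0)$ has $\nu$ eigenvalues on the boundary, counted with algebraic multiplicity. Since $f$ is real, the greatest common divisor of $f(\cdot,t_0)$ and $f^*(\cdot,t_0)$ has degree at least $\nu$. This degree is the nullity of $f^*(C(t_0),t_0)$. The determinant of a polynomial matrix vanishes to order at least its nullity. So $uw^2$ vanishes at $t_0$ to order at least $\nu$, and $g$ vanishes to order at least $\nu/2$.

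Choose $t_1<\dots<t_N$ in the $N$ intervals. The polynomial $g$ is positive at $t_j$ and $t_{j+1}$ and vanishes between them. It therefore has at least two zeros there, counted with multiplicity. On $[t_N,\infty)$ the number of outside eigenvalues goes from $0$ to $\mu_+$. It changes only at zeros of $g$, and by the first paragraph it changes by at most twice the order of the zero. Hence $g$ has at least $\lceil\mu_+/2\rceil$ zeros in $(t_N,\infty)$. The same argument applies to $(-\infty,t_1)$.
\end{proof}

\begin{corollary}\label{upper1}
The numbers $N_S(n,r,1)$ and $N_H(n,r,1)$ do not exceed the values in \eqref{main}.
\end{corollary}
\begin{proof}
In the Schur case, let $d\le r$ be the degree of $f$ in $t$. The symmetric polynomial $\prod_{i<j}(1-\lambda_i\lambda_j)$ has degree $n-1$ in each $\lambda_i$, so it has total degree at most $n-1$ in the coefficients of $f$. Thus $\deg g\le d(n+1)$. As $t\to\pm\infty$, all eigenvalues are $O(|t|)$ and all but $\mu_\pm$ of them are bounded. The coefficients of $f$ are then $O(|t|^{\mu_\pm})$, which gives $\mu_\pm\ge d$. By Lemma \ref{count},
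\[
 2(N-1)\le d(n+1)-2\lceil d/2\rceil .
\]
The right side is $dn$ for even $d$ and $dn-1$ for odd $d$. It is nondecreasing in $d$, and the bound follows.

In the Hurwitz case write $B=UV^T$ with $U,V\in\R^{n\times r}$. By Lemma \ref{persist} we may perturb $U$ and $V$ so that $V^TU$ has no eigenvalue on the imaginary axis. Then $B$ has $r$ eigenvalues off this axis, so $\mu_++\mu_-\ge r$. Since $B\cdot I$ vanishes on $\bigwedge^2\ker B$,
\[
 \deg g\le\rank B+\rank (B\cdot I)\le r+\binom n2-\binom{n-r}2=nr-\frac{r(r-1)}2 .
\]
Lemma \ref{count} gives $2(N-1)\le nr-r^2/2$.
\end{proof}

We now construct extremal lines, starting with the Schur case and $r=n$. Let $T_n(\cos\varphi)=\cos n\varphi$ be the Chebyshev polynomial. For $-1<t<1$, the roots of $z^n+T_n(t)$ lie in the closed unit disk, and all of them touch the circle together at $n-1$ values of $t$. We will move these contacts apart without destroying any of them. Let $\mathcal V$ be the space of tuples $a=(a_1,\dots,a_n)$ of real polynomials with $\deg a_k\le k$, and put
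\[
 f_a(z,t)=z^n+T_n(t)+\sum_{k=1}^n a_k(t)z^{n-k}.
\]

\begin{lemma}\label{realize}
Let $n\ge2$. For every sufficiently small $a\in\mathcal V$ there are $A,B\in\R^{n\times n}$ with $\det[zI-A-tB]=f_a(z,t)$.
\end{lemma}
\begin{proof}
Let $\tau_1,\dots,\tau_n$ be the distinct real zeros of $T_n$, with indices taken modulo $n$. Let $Z(t)$ have entries $c_i(t-\tau_i)$ at the positions $(i,i+1)$ and zeros elsewhere, where $c_1\cdots c_n=-2^{n-1}$. Then
\[
 \det[zI-Z(t)]=f_0(z,t),\qquad \adj[zI-Z(t)]=\sum_{k=0}^{n-1}z^{n-1-k}Z(t)^k .
\]
The map $(A,B)\mapsto\det[zI-A-tB]$ takes values in $\{f_a:a\in\mathcal V\}$. It suffices to show that its differential at $Z(t)$ is onto.

The image of the differential is spanned by the entries of the adjugate and their products with $t$. The entry $(i,i+k)$ of the adjugate is a nonzero multiple of $z^{n-1-k}q_i(t)$, where $q_i(t)=\prod_{j=i}^{i+k-1}(t-\tau_j)$. For fixed $k\le n-1$ we have $q_i(\tau_{i+k})\ne0$, while $q_{i'}(\tau_{i+k})=0$ for $1\le i<i'\le k+1$. So $q_1,\dots,q_{k+1}$ form a basis of the polynomials of degree at most $k$. Together with their products with $t$, they give every possible $a_{k+1}$.
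\end{proof}

The next proof uses the half of a Chebyshev grid that is familiar from cubature and interpolation in two variables \cite{Morrow1978,Xu1996}.

\begin{lemma}\label{cheb}
$N_S(n,n,1)\ge\lfloor n^2/2\rfloor+1$.
\end{lemma}
\begin{proof}
The case $n=1$ is clear, so let $n\ge2$. Write $t=\cos\varphi$ with $\varphi\in\mathcal I=[\frac{\pi}{2n},\pi-\frac{\pi}{2n}]$. Put $\varphi_j=j\pi/n$, $\theta_l=l\pi/n$ and
\[
 \mathcal G=\{(j,l):\ 1\le j\le n-1,\ 0\le l\le n,\ j+l\text{ odd}\},\qquad |\mathcal G|=\lfloor n^2/2\rfloor .
\]
The roots of $f_0$ have modulus $|\cos n\varphi|^{1/n}$, which is less than $1$ on $\mathcal I$ except at the points $\varphi_j$. At $\varphi_j$ the roots are simple. They are the numbers $e^{\ii\theta_l}$ with $(j,l)\in\mathcal G$ and their conjugates.

For $(\varphi,a)$ near $(\varphi_j,0)$, let $\sigma_{jl}(\varphi,a)$ be the logarithm of the modulus of the root of $f_a$ near $e^{\ii\theta_l}$. The function $\sigma_{jl}(\varphi,0)=\frac1n\log|\cos n\varphi|$ has the maximum $0$ at $\varphi_j$, with second derivative $-n$. Hence, for small $a$, the function $\sigma_{jl}(\cdot,a)$ is strictly concave on a fixed neighborhood of $\varphi_j$. Its maximizer $\psi_{jl}(a)$ and its maximum $m_{jl}(a)$ depend smoothly on $a$.

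Implicit differentiation of $f_a=0$ shows that the derivative of $\sigma_{jl}(\varphi,\cdot)$ at $0$ in the direction $a$ is
\[
 -\frac1n\sum_{k=1}^n a_k(\cos\varphi)\,e^{-k\sigma_{jl}(\varphi,0)}\cos k\theta_l .
\]
The exponential factor is $1+O((\varphi-\varphi_j)^2)$. With $P_a(\varphi,\theta)=\sum_k a_k(\cos\varphi)\cos k\theta$, the differentials at $0$ are therefore
\begin{equation}\label{diffs}
 dm_{jl}[a]=-\frac1n P_a(\varphi_j,\theta_l),\qquad
 d\psi_{jl}[a]=-\frac1{n^2}\frac{\partial P_a}{\partial\varphi}(\varphi_j,\theta_l).
\end{equation}

We claim that $dm:\mathcal V\to\R^{\mathcal G}$ is onto. By polynomial interpolation in $\cos\varphi$ and $\cos\theta$, the functions $\cos p\varphi_j\cos k\theta_l$ with $0\le p,k\le n$ span $\R^{\mathcal G}$. Those with $p\le k$ and $k\ge1$ belong to the image of $dm$. Since $j+l$ is odd,
\begin{equation}\label{alias}
 \cos (n-p)\varphi_j\,\cos (n-k)\theta_l=-\cos p\varphi_j\,\cos k\theta_l .
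\end{equation}
If $p>k$ or $p=k=0$, then $n-p\le n-k$ and $n-k\ge1$. So the remaining functions also belong to the image, which proves the claim.

Define $a^*\in\mathcal V$ by $\sum_k a_k^*(t)z^{n-k}=T_1(t)z^{n-1}+T_{n-1}(t)z$. By \eqref{alias}, $dm[a^*]=0$. On $\mathcal G$ we also have $\sin(n-1)\varphi_j\,\cos(n-1)\theta_l=\sin\varphi_j\cos\theta_l$, so \eqref{diffs} gives
\begin{equation}\label{speed}
 d\psi_{jl}[a^*]=\frac1n\sin\varphi_j\cos\theta_l .
\end{equation}
By the implicit function theorem there is a smooth curve $a(\varepsilon)=\varepsilon a^*+O(\varepsilon^2)$ on which all $m_{jl}$ vanish. For fixed $j$ the numbers \eqref{speed} are distinct. Hence, for small $\varepsilon>0$, the $|\mathcal G|$ points $\psi_{jl}(a(\varepsilon))$ are distinct interior points of $\mathcal I$. At these points $f_{a(\varepsilon)}$ has a root on the unit circle. At every other point of $\mathcal I$ all its roots lie in the open disk. Lemma \ref{realize} completes the proof.
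\end{proof}

For the Hurwitz case we use oscillators coupled by a single damper. For $T\in\R^{m\times m}$ and $v\in\R^m$, put
\[
 \mathcal M(T,v)=\begin{bmatrix}0&I\\-T&-vv^T\end{bmatrix},\qquad
 \det[sI-\mathcal M(T,v)]=\det[s^2I+svv^T+T].
\]
The following criterion is classical in the theory of damped vibrations.

\begin{lemma}\label{osc}
Let $T$ be symmetric. Then $\mathcal M(T,v)$ is Hurwitz stable if and only if $T$ is positive definite and has no eigenvector orthogonal to $v$. In particular, it is not stable if $T$ has a multiple eigenvalue.
\end{lemma}
\begin{proof}
$(\Rightarrow):$ If $T$ is not positive definite, the least eigenvalue of $s^2I+svv^T+T$ vanishes for some $s\ge0$. If $Ty=\tau y$ with $y\ne0$ and $v^Ty=0$, then both numbers $\pm\sqrt{-\tau}$ are eigenvalues of $\mathcal M(T,v)$.

$(\Leftarrow):$ If $(s^2I+svv^T+T)y=0$ with $y\ne0$, then $s^2\|y\|^2+s|v^Ty|^2+y^*Ty=0$. Here $v^Ty\ne0$, since otherwise $y$ would be an eigenvector of $T$. All three coefficients are positive, so $\re s<0$.
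\end{proof}

\begin{corollary}\label{hurbase}
$N_H(2m,2m,1)\ge m^2+1$.
\end{corollary}
\begin{proof}
Let $\mathbf 1$ be the vector of ones, and let $\Omega(t)=\diag(\omega_1(t),\dots,\omega_m(t))$ with $\omega_i(t)=a_i(t-a_i)$, $a_i>0$. The matrix
\[
 A(t)=\begin{bmatrix}0&\Omega(t)\\-\Omega(t)&-\mathbf 1\mathbf 1^T\end{bmatrix}
\]
has the same characteristic polynomial as $\mathcal M(\Omega(t)^2,\mathbf 1)$. It is stable except where some $\omega_i$ or $\omega_i\pm\omega_j$ $(i<j)$ vanishes. These values of $t$ are $a_i$, $a_i+a_j$ and $(a_i^2+a_j^2)/(a_i+a_j)$. For generic $a_1,\dots,a_m$ they are $m^2$ distinct numbers.
\end{proof}

It remains to increase the dimension while keeping the rank fixed. Below,
\[
 J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \chi=\frac1{\sqrt2}\begin{bmatrix}1\\-\ii\end{bmatrix},\qquad J\chi=\ii\chi .
\]

\begin{lemma}\label{add}
Let $N$ denote either $N_S$ or $N_H$. For $1\le r\le n$,
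\begin{itemize}
 \item[\textit{i})] $N(n+1,r,1)\ge N(n,r,1)+\lfloor r/2\rfloor$,
 \item[\textit{ii})] $N(n+2,r,1)\ge N(n,r,1)+r$.
\end{itemize}
\end{lemma}
\begin{proof}
For $i$), let $\mathbb F=\R$ and $s=\lfloor r/2\rfloor$, with $\zeta=1$ in the Schur case and $\zeta=0$ in the Hurwitz case. For $ii$), let $\mathbb F=\C$, $s=r$ and $\zeta=\ii$.

Take an extremal line $A(t)=A+tB$, $B=UV^T$, with $U,V\in\R^{n\times r}$. By the proof of Lemma \ref{persist}, we may assume that it has $N(n,r,1)$ stable points $t_1<t_2<\cdots$, separated by strictly unstable points. After a small perturbation of $(A,U,V)$, we may also assume that $F(t)=\det[\zeta I-A(t)]$ has exactly $r$ zeros, all simple and nonzero, and in case $ii$) that $F$ is coprime to its conjugate $\bar F$. These conditions are Zariski open, and they hold for $A=\diag(2,\dots,n+1)$, $B=I_r\oplus0$. Hence they hold on a dense set.

We first show that for every $p\in\mathbb F[t]$ with $\deg p\le r$ there are $\gamma\in\mathbb F$ and $x,y\in\mathbb F^n$ such that
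\begin{equation}\label{transfer}
 \gamma+y^T[\zeta I-A(t)]^{-1}x=\frac{p(t)}{F(t)} .
\end{equation}
The matrix $M=(\zeta I-A)^{-1}B$ has rank $r$ and $r$ distinct nonzero eigenvalues. Its restriction to its range therefore has a cyclic vector $\xi\in\mathbb F^n$. Put $x=(\zeta I-A)\xi$. As $y$ varies, the functions
\[
 y^T[\zeta I-A(t)]^{-1}x=y^T(I-tM)^{-1}\xi
\]
form an $r$-dimensional space of fractions $q/F$ with $\deg q<r$. So they give all such fractions, and adding constants gives \eqref{transfer}.

Choose points $t_1<\sigma_1<\tau_1<\dots<\sigma_s<\tau_s$ in the stability interval of $t_1$, and put
\[
 Q(t)=\delta-\prod_{j=1}^s(t-\sigma_j)^2 .
\]
For small $\delta>0$, the polynomial $Q$ is positive at all $\sigma_j$ and negative at all $\tau_j$ and $t_j$.

$i$) Take $p=Q$ in \eqref{transfer} and define
\[
 \widehat A(t)=\begin{bmatrix}A(t)&x\\ \varepsilon y^T&\zeta+\varepsilon\gamma\end{bmatrix}.
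\]
Its coefficient of $t$ has rank $r$. If $A(t)$ is stable, then $F(t)>0$. For small $\varepsilon>0$, the matrix $\widehat A(t)$ has $n$ eigenvalues close to those of $A(t)$. By the Schur complement formula, the remaining eigenvalue is $\zeta+\varepsilon Q(t)/F(t)+O(\varepsilon^2)$. So $\widehat A$ is stable at all $t_j$ and $\tau_j$ and strictly unstable at all $\sigma_j$. It remains strictly unstable at the old separating points. We have gained $s$ intervals.

$ii$) Consider the real linear map $p\mapsto\frac12(p\bar F+\bar pF)$, from complex polynomials of degree at most $r$ to real polynomials of degree at most $2r$. By coprimality its kernel is $\ii\R F$, so it is onto by a dimension count. Choose $p$ that is mapped to $Q$. Then $\re(p/F)=Q/|F|^2$ for real $t$. In the Schur case replace $p$ by $\ii p$.

With $\gamma,x,y$ from \eqref{transfer}, choose $X,Y\in\R^{n\times2}$ and $\Gamma\in\R^{2\times2}$ such that $X\chi=x$, $Y\bar\chi=y$ and $\chi^*\Gamma\chi=\gamma$. Define
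\[
 \widehat A(t)=\begin{bmatrix}A(t)&X\\ \varepsilon Y^T&J+\varepsilon\Gamma\end{bmatrix}.
\]
If $A(t)$ is stable, the two new eigenvalues are $\ii+\varepsilon p(t)/F(t)+O(\varepsilon^2)$ and its conjugate. They move into the stability domain where $Q(t)<0$, and out of its closure where $Q(t)>0$. We conclude as in $i$).
\end{proof}

These lemmas determine the maximum for segments.

\begin{theorem}\label{thm1}
Let $1\le r\le n$. Among all segments $[A_0,A_1]$ of real $n\times n$ matrices with $\rank(A_1-A_0)\le r$,
\begin{itemize}
 \item[\textit{i})] the maximal number of Schur stability intervals is $rn/2+1$ for even $r$ and $\lceil rn/2\rceil$ for odd $r$,
 \item[\textit{ii})] the maximal number of Hurwitz stability intervals is $\lfloor r(2n-r)/4\rfloor+1$.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bounds are Corollary \ref{upper1}. For the lower bounds, first let $n=r$. The Schur value is then $\lfloor r^2/2\rfloor+1$, which is attained by Lemma \ref{cheb}. The Hurwitz value is $\lfloor r^2/4\rfloor+1$. It is trivially attained for $r=1$, and it is attained for even $r$ by Corollary \ref{hurbase}. For $r=2m+1\ge3$, part $i$) of Lemma \ref{add} gives
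\[
 N_H(r,r,1)\ge N_H(2m+1,2m,1)\ge m^2+m+1=\lfloor r^2/4\rfloor+1 .
\]
Both formulas increase by $\lfloor r/2\rfloor$ when $n$ goes from $r$ to $r+1$, and by $r$ when any $n$ is replaced by $n+2$. Lemma \ref{add} now gives all $n\ge r$.
\end{proof}

By Lemma \ref{persist}, each maximum is attained on a nonempty relatively open set of segments with the given rank bound. Part $i$) also holds for any open disk with real center $\delta$ and radius $R$, as is seen by passing to $(A(t)-\delta I)/R$.

\begin{example}
Consider the segment
\[
 A(t)=\begin{bmatrix}-1.2\,t&0.8+t\\0.8-t&0\end{bmatrix},\qquad -1\le t\le1 .
\]
Here $f(z,t)=z^2+1.2\,tz+t^2-0.64$, so $f(\pm1,t)=(t\pm0.6)^2$ and $w(t)=1.64-t^2>0$. The matrix $A(t)$ is Schur stable exactly when $t\ne\pm0.6$. There are three intervals, which is the maximum for $n=2$. By Theorem \ref{thm1}, a $2\times2$ segment has at most two Hurwitz stability intervals.
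\end{example}

\begin{example}
For $n=3$ the three determinants of the Schur test can have total degree $12$, which would allow six intervals. The true maximum is five. For $n=10$ the maxima are as follows.
\[
\begin{array}{c|cccccccccc}
 r&1&2&3&4&5&6&7&8&9&10\\ \hline
 \text{Schur}&5&11&15&21&25&31&35&41&45&51\\
 \text{Hurwitz}&5&10&13&17&19&22&23&25&25&26
\end{array}
\]
\end{example}

\section{Stability regions of a matrix polytope}\label{sec3}

In this section we consider \eqref{polytope} with an arbitrary number of vertices. If $A$ is not Hurwitz stable, then $I+\eta A$ is not Schur stable for any $\eta>0$. If $A$ is Hurwitz stable, then $I+\eta A$ is Schur stable for small $\eta>0$. Applying this to one point of each region gives
\begin{equation}\label{HS}
 N_H(n,r,k)\le N_S(n,r,k).
\end{equation}
So it suffices to bound $N_S$ from above and $N_H$ from below.

The upper bound counts critical points, in the manner of \cite{Milnor1964}. We use the multihomogeneous B\'ezout theorem \cite{Morgan1987} in the following form. Let a square polynomial system have three groups of variables, of sizes $k_1,k_2,k_3$, and let its $i$-th equation have degree at most $d_{ij}$ in the $j$-th group. Then the number of isolated complex solutions is at most the coefficient of $s_1^{k_1}s_2^{k_2}s_3^{k_3}$ in $\prod_i(d_{i1}s_1+d_{i2}s_2+d_{i3}s_3)$.

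\begin{lemma}\label{upper2}
If $1\le k\le nr$, then $N_S(n,r,k)\le(30\,nr/k)^k$.
\end{lemma}
\begin{proof}
Let $\mathcal O$ be the set of Schur stable points in the open simplex. Every region meets $\mathcal O$, so it suffices to count the components of $\mathcal O$. Fix a stable member $A_*$ of the family and write $A(x)=A_*+UK$, where $K=K(x)$ is affine. For $x\in\mathcal O$, let $P(x)=\sum_{j\ge0}(A(x)^T)^jA(x)^j$ be the solution of $P-A(x)^TPA(x)=I$.

We first reduce this equation to $D=nr$ unknowns. The operator $\mathcal L(P)=P-A_*^TPA_*$ is invertible on symmetric matrices. For $Y\in\R^{n\times r}$ put
\[
 \mathcal E_x(Y)=A_*^TYK+K^TY^TA_*+\tfrac12K^T(U^TY+Y^TU)K .
\]
For symmetric $P$ we have $P-A(x)^TPA(x)=\mathcal L(P)-\mathcal E_x(PU)$. Hence $Y=P(x)U$ satisfies
\[
 Y-\mathcal L^{-1}(\mathcal E_x(Y))\,U=\mathcal L^{-1}(I)\,U,\qquad P(x)=\mathcal L^{-1}(I+\mathcal E_x(Y)).
\]
The linear operator on the left of the first equation is invertible for $x\in\mathcal O$. Indeed, if $Y$ is in its kernel, then $P=\mathcal L^{-1}(\mathcal E_x(Y))$ satisfies $PU=Y$ and $P=A(x)^TPA(x)$, so $P=0$ and $Y=0$. In coordinates,
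\[
 \trace P(x)=\mathrm{const}+c(x)^TM(x)^{-1}b,
\]
where $b\in\R^D$ is constant, and the vector $c(x)$ and the $D\times D$ matrix $M(x)$ have degree at most $2$.

Put $x_0=1-x_1-\dots-x_k$ and
\[
 \Phi(x)=\trace P(x)-\sum_{i=0}^k\log x_i+\sum_{i=1}^k\ell_ix_i .
\]
Since $\trace P(x)\ge(1-\rho(A(x))^2)^{-1}$, the function $\Phi$ tends to $+\infty$ at the boundary of $\mathcal O$. It therefore has a critical point in each component. By Sard's theorem we can choose $\ell\in\R^k$ so that all critical points are nondegenerate. Each critical point gives a solution $(x,y,v)$ of
\[
\begin{gathered}
 M(x)y=b,\qquad M(x)^Tv=c(x),\\
 x_0x_i\left((\partial_ic)^Ty-v^T(\partial_iM)y+\ell_i\right)+x_i-x_0=0\qquad(i=1,\dots,k).
\end{gathered}
\]
This solution is nonsingular, since eliminating $y$ and $v$ leaves the Jacobian $\diag(x_0x_i)\nabla^2\Phi$.

The degrees of the equations in $(x,y,v)$ are at most $(2,1,0)$, $(2,0,1)$ and $(3,1,1)$. So the number of components is at most the coefficient of $s_1^ks_2^Ds_3^D$ in
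\[
 (2s_1+s_2)^D(2s_1+s_3)^D(3s_1+s_2+s_3)^k .
\]
All coefficients are nonnegative. Evaluating at $s_2=s_3=1$ and $s_1=k/(4D)\le1/4$, we find that this coefficient is at most
\[
 s_1^{-k}(1+2s_1)^{2D}(2+3s_1)^k\le\left(\frac{4D}{k}\cdot e\cdot\frac{11}4\right)^k\le\left(\frac{30D}{k}\right)^k . \qedhere
\]
\end{proof}

For the lower bound we have to combine many small families. A direct sum would add their ranks. We avoid this by letting the families share the same $r$ inputs at widely separated frequencies. Frequency separation is a familiar device; it is used, for example, in the hardness proof of \cite{Barkai2026}.

\begin{lemma}\label{freq}
Let $F_j(x)=F_j^0+U_jC_j(x)$ $(j=1,\dots,q)$ be real affine families of orders $n_j$, where each $U_j$ has $r$ columns. Let $e_1=(1,0)^T$ and define the family of order $2\sum_jn_j$
\[
 A_\omega(x)=\bigoplus_{j=1}^q\left(F_j^0\otimes I_2+j\omega\, I\otimes J\right)
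 +2\begin{bmatrix}U_1\otimes e_1\\ \vdots\\ U_q\otimes e_1\end{bmatrix}
 \begin{bmatrix}C_1(x)\otimes e_1^T&\cdots&C_q(x)\otimes e_1^T\end{bmatrix}.
\]
Then $\alpha(A_\omega(x))\to\max_j\alpha(F_j(x))$ as $\omega\to\infty$, uniformly on compact sets.
\end{lemma}
\begin{proof}
Use the basis $\chi,\bar\chi$ in each factor $\C^2$. Then $A_\omega(x)$ becomes $\ii\omega\Lambda+H(x)$, where $H$ does not depend on $\omega$ and $\Lambda$ is block diagonal with blocks $lI$, $l=\pm1,\dots,\pm q$. Since $|e_1^T\chi|^2=1/2$, the diagonal block $l$ of $H(x)$ is $F_{|l|}(x)$.

Fix $l$. In the matrix $(\ii l\omega+s)I-\ii\omega\Lambda-H(x)$, divide each block row $l'\ne l$ by $\ii(l-l')\omega$. These rows tend to rows of the identity matrix. So the determinant tends to $\det[sI-F_{|l|}(x)]$, locally uniformly in $(s,x)$. By Rouch\'e's theorem, $A_\omega(x)$ has $n_{|l|}$ eigenvalues $\ii l\omega+\lambda+o(1)$, where $\lambda$ runs over the eigenvalues of $F_{|l|}(x)$, locally uniformly in $x$. These $2q$ groups are disjoint for large $\omega$ and exhaust the spectrum.
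\end{proof}

The problem can now be reduced to one about symmetric matrices. Call an affine family $S(x)$ of real symmetric matrices \emph{simple} if it has distinct eigenvalues for some $x$. Its discriminant is then a nonzero polynomial, so it has distinct eigenvalues on an open dense set.

\begin{lemma}\label{walls}
Let $S_1(x),\dots,S_q(x)$, $x\in\R^k$, be simple families of order at most $m$. Let $\mathcal B_1,\dots,\mathcal B_q$ be sets of at most $2m$ real numbers each, and put
\[
 W=\{x\in\R^k:\ S_j(x)\text{ has an eigenvalue in }\mathcal B_j\text{ for some }j\}.
\]
If $m\le r\le n$ and $12qm\le n$, then $N_H(n,r,k)$ is at least the number of components of $\R^k\setminus W$.
\end{lemma}
\begin{proof}
The set $W$ is algebraic, so its complement has finitely many components, all open. In each of them choose a point at which every $S_j$ has distinct eigenvalues. Put $T_j(x)=(S_j(x)\oplus\diag\mathcal B_j)+\kappa I$. For large $\kappa$, these matrices are positive definite with distinct eigenvalues at all chosen points. Choose $v_j$ not orthogonal to any of the finitely many resulting eigendirections, and let $F_j(x)=\mathcal M(T_j(x),v_j)$.

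By Lemma \ref{osc}, the direct sum of the $F_j(x)$ is stable at the chosen points. It is not stable on $W$, where some $T_j$ has a multiple eigenvalue. So it has at least the required number of regions in a simplex containing the chosen points.

Each $F_j$ has order at most $6m$, and at most $m\le r$ of its rows depend on $x$. Hence Lemma \ref{freq} applies. By Lemma \ref{persist}, the family $A_\omega(x)+\eta I$ has at least the same number of regions for small $\eta$ and then large $\omega$. It has the form \eqref{polytope} and order at most $12qm$. A constant block $-I$ brings the order up to $n$.
\end{proof}

Diagonal families $S_j$ will suffice when $k$ is at most of order $n$. For larger $k$ we use an inverse eigenvalue problem with many isolated real solutions. The proof degenerates minors to their diagonal terms. This degeneration is standard for determinantal ideals \cite{Sturmfels1990}, and its use to produce real solutions follows an idea from real enumerative geometry \cite{Sottile2000}.

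\begin{lemma}\label{inverse}
Let $w\ge2$ and $h\ge L\ge1$ be integers. There are simple families $S(x)$, $S'(x)$, $x\in\R^{hw}$, of order at most $(w-1)(L+1)+h$, and a set $\mathcal B$ of $2h$ real numbers, such that
\[
 \{x:\ \text{neither $S(x)$ nor $S'(x)$ has an eigenvalue in }\mathcal B\}
\]
has at least $(L/e^2)^{hw}$ components.
\end{lemma}
\begin{proof}
Put $\nu=(w-1)L+h$. Index the variables as $x_{i,d}$, where $0\le d\le w-1$ and $dL<i\le dL+h$. Let $[\xi_{ij}(x)]$ be the symmetric matrix of order $\nu+w-1$ with $\xi_{i,i+d}=\xi_{i+d,i}=x_{i,d}$. Its other entries are constants greater than $h$, and those on the diagonal are distinct. Define
\[
 Y(x,z)=\left[\varepsilon^{(i-j)^2}(\xi_{ij}(x)-z)\right]=X(x)-zE .
\]
Let $Y',X',E'$ be the leading $\nu\times\nu$ blocks, and let $R(x,z)$ consist of the first $\nu$ rows of $Y$. As $\varepsilon\to0$ we have $E\to I$ and $X(x)\to\diag(\xi_{ii}(x))$. So, for small $\varepsilon>0$,
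\[
 S(x)=E^{-1/2}X(x)E^{-1/2},\qquad S'(x)=(E')^{-1/2}X'(x)(E')^{-1/2}
\]
are simple families. Their eigenvalues are the zeros in $z$ of $\det Y$ and $\det Y'$. We look for isolated points of
\[
 Z=\{x\in\R^{hw}:\ 1,2,\dots,h\text{ are eigenvalues of both $S(x)$ and $S'(x)$}\}.
\]

\emph{Approximate solutions.} Split $\{1,\dots,h\}$ into consecutive blocks of length $L$ and a final block of length $s<L$, possibly empty. Let $G$ be the group of permutations preserving every block. Since $j!\ge L^je^{-L}$ for all $j\ge0$,
\[
 |G|=(L!)^{\lfloor h/L\rfloor}s!\ge L^he^{-2h}.
\]
Fix $\pi=(\pi_0,\dots,\pi_{w-1})\in G^w$. For $z\in\{1,\dots,h\}$ put $p_d=p_d(z)=dL+\pi_d(z)$. Since $|\pi_{d+1}(z)-\pi_d(z)|<L$, we have $p_0<p_1<\dots<p_{w-1}$. Define the point $x^\pi$ by $x^\pi_{p_d(z),d}=z$. Different $\pi$ give different points. For a given $z$, the numbers $\xi_{ij}(x^\pi)-z$ with $j\ge i$ vanish exactly at the $w$ positions $(p_d,c_d)$, where $c_d=p_d+d$.

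\emph{A nonsingular system.} Consider a minor of $Y$ with rows $i_1<i_2<\cdots$ and columns $j_1<j_2<\cdots$. By the rearrangement inequality, the increasing matching is the only one that minimizes the exponent of $\varepsilon$. After division by this least power of $\varepsilon$, the minor becomes a polynomial in $(x,z,\varepsilon)$, whose value at $\varepsilon=0$ is $\prod_a(\xi_{i_aj_a}(x)-z)$. We call it the normalized minor.

Let $\mu_{d,z}(x,\varepsilon)$ be the normalized maximal minor of $R(x,z)$ obtained by deleting the columns $c_a$ with $a\ne d$. Its increasing matching sends row $i$ to column $i+o_i$, where
\[
 o_i=\#\{a<d:\ p_a\le i\}+\#\{a>d:\ p_a<i\}\ge0 .
\]
Thus $o_{p_a}=a+1$ for $a<d$, $o_{p_d}=d$, and $o_{p_a}=a-1$ for $a>d$. Exactly one factor of $\mu_{d,z}(x,0)$ therefore vanishes at $x^\pi$, namely $x_{p_d(z),d}-z$. Each variable arises in this way from exactly one pair $(d,z)$. So the system of $hw$ equations $\mu_{d,z}=0$ has an invertible Jacobian with respect to $x$ at $(x^\pi,0)$. For small $\varepsilon$ it has a unique solution $x^\pi(\varepsilon)$ in a fixed small neighborhood $V^\pi$ of $x^\pi$. We take these neighborhoods disjoint.

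\emph{The solutions are isolated points of $Z$.} Fix $z$. We show that, if $V^\pi$ and $\varepsilon>0$ are small enough, then for $x\in V^\pi$
\begin{equation}\label{equiv}
 \mu_{0,z}=\dots=\mu_{w-1,z}=0\quad\Longleftrightarrow\quad\rank R<\nu\quad\Longleftrightarrow\quad\det Y=\det Y'=0 .
\end{equation}
The $\nu-1$ columns of $R$ other than $c_0,\dots,c_{w-1}$ are linearly independent. Indeed, deleting row $p_0$ from them gives a normalized minor whose value at $(x^\pi,0)$ is the product of the nonvanishing factors of $\mu_{0,z}$. The equation $\mu_{d,z}=0$ says that column $c_d$ lies in their span. This proves the first equivalence.

If $\rank R<\nu$, both determinants vanish. For the converse, recall that $Y$ is diagonal at $\varepsilon=0$. At $x^\pi$ its only zero diagonal entry has index $p_0$, and its diagonal entries with index greater than $\nu$ are positive. We may therefore eliminate the indices $\{1,\dots,\nu\}\setminus\{p_0\}$. The resulting Schur complement has the form
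\[
 \begin{bmatrix}\beta&y^T\\y&H\end{bmatrix},\qquad \beta\in\R,\quad y\in\R^{w-1},\quad H\text{ positive definite}.
\]
The equation $\det Y'=0$ gives $\beta=0$. Then $\det Y=0$ gives $y^TH^{-1}y=0$, so $y=0$. Hence row $p_0$ of $R$ is a combination of its other rows. This proves \eqref{equiv}, and so $Z\cap V^\pi=\{x^\pi(\varepsilon)\}$.

\emph{Separation.} Fix one small $\varepsilon>0$ that works for all $\pi$. Let $\delta(x)$ be the largest of the $2h$ distances from the points $1,\dots,h$ to the spectrum of $S(x)$ and to the spectrum of $S'(x)$. This function is continuous and its zero set is $Z$. Take a closed ball in $V^\pi$ centered at each $x^\pi(\varepsilon)$. Choose $\delta_0\in(0,1/2)$ smaller than the minimum of $\delta$ on the boundary spheres, and put $\mathcal B=\{z\pm\delta_0:z=1,\dots,h\}$. By avoiding finitely many values of $\delta_0$, we ensure that $S$ and $S'$ have no eigenvalue in $\mathcal B$ at the centers. Every path from a center to its sphere contains a point with $\delta(x)=\delta_0$, and there $S$ or $S'$ has an eigenvalue in $\mathcal B$. So the $|G|^w$ centers lie in different components.
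\end{proof}

We can now prove the result for polytopes. No attempt is made to optimize the constants.

\begin{theorem}\label{thm2}
For all $1\le r\le n$ and $1\le k\le nr$,
\[
 \left(c\,\frac{nr}{k}\right)^k\le N_H(n,r,k)\le N_S(n,r,k)\le\left(30\,\frac{nr}{k}\right)^k,\qquad c=10^{-7}.
\]
\end{theorem}
\begin{proof}
By \eqref{HS} and Lemma \ref{upper2}, only the first inequality remains. Since $N_H\ge1$, we may assume $n\ge24$. Put
\[
 m=\min\{r,\lfloor n/24\rfloor\},\qquad q=\lfloor n/(24m)\rfloor,\qquad Q=qm^2 .
\]
Then $m\ge r/48$ and $qm\ge n/48$, so $Q\ge nr/2304$. It suffices to prove $N_H\ge(Q/(600k))^k$, and we may assume $Q\ge20k$. Lemma \ref{walls} allows us to use $2q$ simple families of order at most $m$.

Suppose first that $k\le qm$. Take $q$ diagonal families of order $m$. Assign $h=\lfloor qm/k\rfloor$ of their $qm$ diagonal positions to each variable $x_i$, and fill these positions with entries $x_i+\mathrm{const}$. Fill the remaining diagonal positions with constants, and let each $\mathcal B_j$ have $m$ elements. For generic constants the families are simple, and $W$ consists of $hm$ distinct hyperplanes $x_i=\mathrm{const}$ for each $i$. Its complement has $(hm+1)^k\ge(Q/(2k))^k$ components.

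Now suppose that $k>qm$. Put
\[
 w=\left\lceil\frac{4k}{qm}\right\rceil,\qquad h=\left\lfloor\frac{k}{qw}\right\rfloor,\qquad L=\left\lfloor\frac{m}{4w}\right\rfloor .
\]
Then $5\le w\le5k/(qm)$. It follows that $m/5\le k/(qw)\le m/4$ and $m/(4w)\ge Q/(20k)\ge1$. Hence
\[
 1\le L\le h\le m/4,\qquad L\ge\frac{Q}{40k},\qquad (w-1)(L+1)+h\le2wL+h\le m .
\]
Apply Lemma \ref{inverse} to $q$ disjoint groups of $hw$ variables. This uses $k_0=qhw\le k$ variables, and the families are taken to be independent of the others. The complement of $W$ is a product, so it has at least $(L/e^2)^{k_0}$ components. Since $k-k_0<qw$, we have $L^{k-k_0}\le2^{Lqw}\le2^{k_0}$. Therefore
\[
 N_H(n,r,k)\ge\frac{L^k}{(2e^2)^{k_0}}\ge\left(\frac L{15}\right)^k\ge\left(\frac{Q}{600k}\right)^k . \qedhere
\]
\end{proof}

In Theorem \ref{thm2} the matrices $C_i$ can be chosen freely. For static output feedback, the parameters are the entries of a gain $K$ and enter only through $A+BKC$. The same growth occurs in this smaller class when the order of the plant is large enough. By transposition, we may assume that there are at least as many outputs as inputs.

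\begin{theorem}\label{thm3}
Let $1\le m\le p$ and $n\ge8mp$. For either Schur or Hurwitz stability, let $N$ be the maximum, over $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$, of the number of components of
\[
 \{K\in\R^{m\times p}:\ A+BKC\text{ is stable}\}.
\]
Then
\[
 \left(\frac{n}{64p}\right)^{mp}\le N\le\left(\frac{30n}{p}\right)^{mp}.
\]
\end{theorem}
\begin{proof}
A large simplex meets every component. So the upper bound follows from Theorem \ref{thm2} with $r=m$ and $k=mp$. By the argument for \eqref{HS}, it suffices to prove the lower bound for Hurwitz stability. We may assume $n\ge64p$. Put $s=\lfloor n/(16p)\rfloor$, so that $s-1\ge n/(32p)$.

Introduce coordinates $x_{ab}$ by $K_{ab}=\varepsilon^{(a-b)^2}x_{ab}$. For $1-m\le j\le p-1$, let $I_j=\{a:1\le a\le m,\ 1\le a+j\le p\}$. Since
\[
 (a-b-j)^2=(a-b)^2-2ja+2jb+j^2,
\]
we can select and rescale rows and columns of $K$ to obtain matrices $L_j,R_j$, independent of $K$, with
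\[
 L_jKR_j=\left[\varepsilon^{(a-b)^2}x_{a,b+j}\right]_{a,b\in I_j}.
\]
As $\varepsilon\to0$, this matrix tends to $\diag(x_{a,a+j}:a\in I_j)$, uniformly on the cube $[1,s]^{mp}$. Define
\[
 F_j(x)=\mathcal M\big(L_jKR_j\oplus\diag(1,2,\dots,s),\,\mathbf 1\big).
\]

Divide the cube into $(s-1)^{mp}$ unit cubes, and in the interior of each choose a point with distinct coordinates. By Lemma \ref{osc}, in the limit $\varepsilon=0$ the function $\max_j\alpha(F_j(x))$ is negative at these points and nonnegative on the boundaries of the unit cubes. Number the families $F_j$ consecutively and combine them by Lemma \ref{freq}. Choose first $\eta>0$ small, then $\varepsilon>0$ small, and then $\omega$ large. The family $A_\omega(x)+\eta I$ is stable at the chosen points and strictly unstable on the boundaries of the unit cubes. So it has at least $(s-1)^{mp}$ regions in the whole space $\R^{m\times p}$.

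Each $F_j$ has the form $F_j^0+U_jKC_j$, and $(KC_j)\otimes e_1^T=K(C_j\otimes e_1^T)$. Hence the combined family has the form $A+BKC$. Its order is
\[
 4\sum_j(|I_j|+s)=4mp+4s(m+p-1)\le n,
\]
and a constant block $-I$ brings it up to $n$.
\end{proof}

\begin{example}
By Lemma \ref{osc}, the family $\mathcal M(\diag(x_1,\dots,x_m),\mathbf 1)$ is Hurwitz stable exactly when the $x_i$ are positive and distinct. It has $m!$ stability regions. Here $n=2m$ and $r=k=m$, so this simple family already has the growth described by Theorem \ref{thm2}.
\end{example}

\begin{example}
Take $p=m$ and $n=8m^2$ in Theorem \ref{thm3}. There is a plant of order $n$ whose stabilizing gains form at least $(m/8)^{m^2}=2^{\Omega(n\log n)}$ components. This is superexponential in $n$, although no structure is imposed on the gain.
\end{example}

\section{Conclusion}

We have found the exact maximal number of Schur and Hurwitz stability intervals of a real matrix segment, for every dimension and every bound on the rank of the difference of its endpoints. In both cases the answer is given by the degree of the determinants in the bialternate product test, after subtracting the zeros used by the eigenvalues that escape to infinity.

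For the polytopes \eqref{polytope} with $1\le k\le nr$, the maximal number of stability regions is $(nr/k)^k$ up to a factor exponential in $k$ alone. The same law holds for unstructured static output feedback when $n\ge8mp$. Our results do not give the exact maxima for $k\ge2$, nor matching bounds for unstructured output feedback when $n$ is much smaller than $mp$.

\begin{thebibliography}{99}

\bibitem{Bialas1985}
S.~Bia{\l}as.
A necessary and sufficient condition for the stability of convex combinations of stable polynomials or matrices.
\emph{Bulletin of the Polish Academy of Sciences, Technical Sciences}, 33:473--480, 1985.

\bibitem{Fu1988}
M.~Fu and B.~R. Barmish.
Maximal unidirectional perturbation bounds for stability of polynomials and matrices.
\emph{Systems \& Control Letters}, 11:173--179, 1988.

\bibitem{Soh1990}
C.~B. Soh.
Schur stability of convex combinations of matrices.
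\emph{Linear Algebra and its Applications}, 128:159--168, 1990.

\bibitem{Saydy1990}
L.~Saydy, A.~L. Tits, and E.~H. Abed.
Guardian maps and the generalized stability of parametrized families of matrices and polynomials.
\emph{Mathematics of Control, Signals, and Systems}, 3:345--371, 1990.

\bibitem{Yilmaz2024}
\c{S}.~Y{\i}lmaz.
Schur stability of matrix segment via bialternate product.
arXiv:2406.18973, 2024.

\bibitem{GPT2008}
E.~N. Gryazina, B.~T. Polyak, and A.~A. Tremba.
$D$-decomposition technique state-of-the-art.
\emph{Avtomatika i Telemekhanika}, no.~12, 3--40, 2008.

\bibitem{Gryazina2004}
E.~N. Gryazina.
The $D$-decomposition theory.
\emph{Automation and Remote Control}, 65(12):1872--1884, 2004.

\bibitem{GP2006}
E.~N. Gryazina and B.~T. Polyak.
Stability regions in the parameter space: $D$-decomposition revisited.
\emph{Automatica}, 42:13--26, 2006.

\bibitem{Vasilev2012}
O.~O. Vasil'ev.
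Study of $D$-decompositions by the methods of computational real-valued algebraic geometry.
\emph{Avtomatika i Telemekhanika}, no.~12, 36--55, 2012.

\bibitem{Bu2019a}
J.~Bu, A.~Mesbahi, and M.~Mesbahi.
On topological properties of the set of stabilizing feedback gains.
arXiv:1904.08451, 2019.

\bibitem{Fatkhullin2020}
I.~Fatkhullin and B.~Polyak.
Optimizing static linear feedback: gradient method.
arXiv:2004.09875, 2020.

\bibitem{Feng2020}
H.~Feng and J.~Lavaei.
Connectivity properties of the set of stabilizing static decentralized controllers.
\emph{SIAM Journal on Control and Optimization}, 58:2790--2820, 2020.

\bibitem{Bu2019b}
J.~Bu, A.~Mesbahi, and M.~Mesbahi.
On topological and metrical properties of stabilizing feedback gains: the MIMO case.
arXiv:1904.02737, 2019.

\bibitem{Fuller1968}
A.~T. Fuller.
Conditions for a matrix to have only characteristic roots with negative real parts.
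\emph{Journal of Mathematical Analysis and Applications}, 23:71--98, 1968.

\bibitem{Morrow1978}
C.~R. Morrow and T.~N.~L. Patterson.
Construction of algebraic cubature rules using polynomial ideal theory.
\emph{SIAM Journal on Numerical Analysis}, 15:953--976, 1978.

\bibitem{Xu1996}
Y.~Xu.
Lagrange interpolation on Chebyshev points of two variables.
\emph{Journal of Approximation Theory}, 87:220--238, 1996.

\bibitem{Milnor1964}
J.~Milnor.
On the Betti numbers of real varieties.
\emph{Proceedings of the American Mathematical Society}, 15:275--280, 1964.

\bibitem{Morgan1987}
A.~Morgan and A.~Sommese.
A homotopy for solving general polynomial systems that respects $m$-homogeneous structures.
\emph{Applied Mathematics and Computation}, 24:101--113, 1987.

\bibitem{Barkai2026}
G.~Barkai and I.~Shames.
On the NP-hardness of unconstrained static output feedback stabilization.
arXiv:2609.38728, 2026.

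\bibitem{Sturmfels1990}
B.~Sturmfels.
Gr\"obner bases and Stanley decompositions of determinantal rings.
\emph{Mathematische Zeitschrift}, 205:137--144, 1990.

\bibitem{Sottile2000}
F.~Sottile.
Real rational curves in Grassmannians.
\emph{Journal of the American Mathematical Society}, 13:333--341, 2000.

\end{thebibliography}

\end{document}
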